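\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,booktabs,hyperref}

\newtheorem{claim}{Claim}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\reals}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Expect}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Prob}}
\newcommand{\Tr}{\mathbf{Tr}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\V}{\overline{V}}

\begin{document}

\title{Optimal Process Rewards Are Intractable:\\
Lower Bounds for Hamilton--Jacobi--Bellman Equations\\ with Three Constant Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal process reward of a reasoning task is its value function, which solves a Hamilton--Jacobi--Bellman (HJB) equation in the scaling limit.
Monte Carlo methods solve linear and semilinear heat equations at a cost polynomial in the dimension $d$ and the inverse accuracy $1/\epsilon$.
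We prove that no method does so for fully nonlinear HJB equations.
For a uniformly elliptic equation with no drift and three constant covariance matrices, each arbitrarily close to the identity, every randomized algorithm needs $d^{\Omega(\log\log d/\log\log\log d)}$ evaluations of a smooth reward to reach accuracy $1/d$.
With a fourth control that pauses the diffusion, the same bound holds for a purely terminal reward.
With time-dependent covariances, two controls force $\exp(\Omega(\sqrt d))$ evaluations at constant accuracy.
The constant-coefficient bounds come from embedding recursive secret sharing in Brownian motion.
In discrete time, the same construction gives a task of length $H$ on which random guessing succeeds with probability $\Omega(1/H)$, yet computing a process reward takes $2^H$ verifier calls.
\end{abstract}

\section{Introduction}
A reasoning model is usually rewarded only for its final answer.
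Training and search would both be easier if each step had its own score, and the natural score is the optimal value of the state that the step reaches.
Chitra~\cite{chitra} proposed to compute this score by taking a diffusion limit of the chain of thought (CoT) and solving the limiting HJB equation backwards from the reward.
That paper states iteration bounds that are polynomial in $1/\epsilon$ and in Talagrand's $\gamma_2$ functional of the reward's support.
Each iteration, however, takes conditional expectations over a high-dimensional space.
This leaves the underlying question open: can outcome rewards be turned into optimal process rewards at polynomial \emph{total} cost?
We show that in general they cannot, even for very simple HJB equations.

\paragraph{High-Dimensional HJB Equations.}
The same question is central to the numerical analysis of PDEs.
Deterministic algorithms for dynamic programming need time exponential in the dimension~\cite{chow}, but randomization often helps~\cite{rust}.
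Multilevel Picard methods have polynomial cost for semilinear heat equations whose nonlinearity obeys dimension-free Lipschitz bounds~\cite{hjknw,hjk}.
They also have polynomial cost for Bellman equations with finitely many actions and a fixed discount factor~\cite{bjkk}.
Related multilevel methods handle any fixed number of nested expectations~\cite{syed,sun}.

When the control acts on the covariance, the HJB equation is fully nonlinear and these guarantees do not apply.
Second-order backward SDEs~\cite{cstv}, Monte Carlo schemes~\cite{ftw} and deep learning methods~\cite{bej} have been developed for this case.
We know of no published result that decides whether polynomial cost is possible in general when the number of controls is bounded.

\paragraph{Search versus Credit Assignment.}
The standard lower bound for planning, due to Kearns, Mansour and Ng~\cite{kmn}, hides one rewarded leaf in a large tree.
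The difficulty there is to find the reward, and a backward method that knows its location avoids it.
This argument also says little about constant coefficients.
Constant-coefficient generators commute, so the final law under an open-loop control depends only on how long each control is used.
With three controls, that is a two-dimensional search.

There are positive results when exploration is easy.
Jia, Rakhlin and Xie~\cite{jrx} show that outcome supervision is statistically no harder than step-level supervision, up to polynomial factors, under bounded state-action concentrability and with a realizable reward class.
Chen et al.~\cite{cjrx} give online guarantees under coverage, and an exponential separation in a setting without it.
We assume no function class, and we exhibit an obstruction that remains when both coverage and search are easy.

\paragraph{Ideas from Interactive Proofs.}
Our hard instances combine Shamir's secret sharing~\cite{shamir} with the round structure of the sum-check protocol~\cite{lfkn}.
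The link between stochastic control and such protocols goes back to games against nature~\cite{papa}.
Recursive or algebraic query lower bounds of a similar kind appear in~\cite{agh,bv,jkrs}.
The main new step here is to run such a protocol inside a nearly isotropic Brownian motion, in which the controller steers only two numbers and the noise never stops.

\paragraph{This Paper.}
Let $\Delta_0,\Delta_1,\Delta_2$ be the Laplacians in three disjoint blocks of coordinates of $\reals^d$.
Our main result is that, for any fixed $\gamma>0$ and $\eta\in(0,1]$, the equation
\begin{equation}\label{eq:main}
\gamma\V=r+\mathcal H\V,
\qquad
\mathcal H\V=\tfrac12\Delta\V+\tfrac\eta2\max\{\Delta_0\V,\Delta_1\V,\Delta_2\V\},
\end{equation}
cannot be solved at a single point with $\mathrm{poly}(d,1/\epsilon)$ evaluations of $r$.
At $\eta=0$, plain Monte Carlo needs only $O(1/\epsilon^2)$ evaluations.
Table~\ref{tab:results} lists our bounds.
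They are unconditional, and they hold for adaptive randomized algorithms with unlimited computation between evaluations.

\begin{table}[h]
\centering\small
\begin{tabular}{llccl}
\toprule
Claim & Dynamics and reward & Controls & Accuracy & Evaluations needed\\
\midrule
\ref{claim:main} & constant, uniformly elliptic; running & 3 & $1/d$ & $d^{\Omega(\log\log d/\log\log\log d)}$\\
\ref{claim:outcome} & constant, one zero covariance; terminal & 4 & $1/d$ & $d^{\Omega(\log\log d/\log\log\log d)}$\\
\ref{claim:time} & time-dependent, uniformly elliptic; terminal & 2 & $1/4$ & $\exp(\Omega(\eta\sqrt d))$\\
\ref{claim:cot} & discrete, concentrability $O(H^2)$; terminal & $O(H)$ & $1/3$ & $2^H$\\
\bottomrule
\end{tabular}
\caption{Lower bounds for computing one value of the optimal process reward.}
\label{tab:results}
\end{table}

\paragraph{Notation.}
\begin{itemize}[itemsep=0pt]
\item $|\cdot|$ is the Euclidean norm, and Lipschitz constants refer to it. A \emph{box} of radius $w$ is a closed ball in $\|\cdot\|_\infty$.
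\item $\F$ is the field with $q=2^b$ elements, identified as a set with $\{0,1\}^b$.
\item $\omega_{<j}=(\omega_1,\dots,\omega_{j-1})$, and $u_+=\max\{u,0\}$.
\item Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the fixed parameters $\eta,\gamma$ and the smoothness order $\nu$.
\end{itemize}

\section{Process Rewards and their Scaling Limits}\label{sec:model}
\paragraph{Chain of Thought Reasoning as an MDP.}
As in~\cite{chitra}, a state of the Markov decision process (MDP) summarizes the context, an action is a prompt, and a transition appends a random model output.
A verifier pays an outcome reward at the last step.
The \emph{optimal process reward} is the optimal value function $V^*$.
Shaping with this potential~\cite{ng} makes the greedy action optimal at every state.

\paragraph{Controlled Diffusions.}
In the scaling limit, the state follows a controlled SDE.
We need only the driftless case
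\[
dS_t=\Sigma_{a_t}^{1/2}\,dW_t,\qquad S_0=0\in\reals^d .
\]
A \emph{control} $(a_t)$ takes values in a finite set.
It is progressively measurable for some filtration $(\mathcal F_t)$ in which $W$ is a Brownian motion.
For a running reward $r$ or a terminal reward $g$, the value at the origin is, respectively,
\[
\V(0)=\sup_a\Expect\int_0^\infty e^{-\gamma t}r(S_t)\,dt,
\qquad\qquad
\V(0,0)=\sup_a\Expect\,g(S_1).
\]
For bounded Lipschitz rewards, the value functions are the unique bounded, uniformly continuous viscosity solutions~\cite{fs} of
\[
\gamma\V=r+\max_a\tfrac12\Tr(\Sigma_a\nabla^2\V)
\qquad\text{and}\qquad
\partial_t\V+\max_a\tfrac12\Tr(\Sigma_a\nabla^2\V)=0,\quad\V(1,\cdot)=g .
\]
Our proofs use only the control formulation.

Let $m=\lfloor d/4\rfloor$.
Fix three disjoint blocks $y^0,y^1,y^2$ of $m$ coordinates each, with orthogonal projections $\Pi_0,\Pi_1,\Pi_2$.
Equation~\eqref{eq:main} corresponds to
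\begin{equation}\label{eq:cov}
\Sigma_a=I+\eta\,\Pi_a,\qquad a\in\{0,1,2\}.
\end{equation}

\paragraph{Cost of an Algorithm.}
An algorithm knows the dynamics and has black-box access to the reward.
One \emph{evaluation} at a point of its choice returns the reward there, along with any derivatives that exist there.

\begin{definition}
A class of rewards \emph{requires $Q$ evaluations at accuracy $\epsilon$} if no randomized algorithm that always makes fewer than $Q$ evaluations is, for every reward in the class, within $\epsilon$ of the value with probability at least $2/3$.
\end{definition}

For an integer $\nu\ge1$, let $\mathcal R_d^\nu$ be the class of $C^\infty$ functions $r:\reals^d\to[0,1]$ that are $1$-Lipschitz, vanish outside the ball of radius $d^2$, and have all partial derivatives of order at most $\nu$ bounded by $1$.

\section{Recursive Secret Sharing}\label{sec:sharing}
Fix a degree $1\le k<q$.
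Throughout, a \emph{polynomial} is a univariate polynomial over $\F$ of degree at most $k$, and $\tp(p)$ is its coefficient of degree $k$, which may be zero.

\begin{definition}
A \emph{sharing of $v\in\F$ of depth $n$} is a family of polynomials $P_\omega$, indexed by strings $\omega$ over $\F$ of length less than $n$, such that
\[
\tp(P_\emptyset)=v,\qquad\tp(P_{\omega_1\dots\omega_j})=P_{\omega_{<j}}(\omega_j)\quad(1\le j<n).
\]
Its \emph{table} is the function $G(\omega_1,\dots,\omega_n)=P_{\omega_{<n}}(\omega_n)$ on $\F^n$.
In a \emph{random sharing}, all coefficients of degree less than $k$ are independent and uniform.
\end{definition}

\paragraph{Verifying the Secret.}
Suppose that a prover asserts a value for $v$.
In round $j$, it names a polynomial $p_j$ whose top coefficient is its current assertion.
It then receives a random challenge $\omega_j$, and its assertion becomes $p_j(\omega_j)$.
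The last assertion is compared with $G(\omega)$.
A correct prover always passes by naming $p_j=P_{\omega_{<j}}$.
A false assertion forces $p_j\ne P_{\omega_{<j}}$, so it remains false for all but at most $k$ challenges.

\paragraph{Finding the Secret.}
Verification reads one entry of the table.
Learning anything about $v$ takes many more.

\begin{claim}[Secrecy]\label{claim:secrecy}
Let an adaptive randomized algorithm read fewer than $(k+1)^n$ entries of the table of a random sharing of $v$.
Then the law of its output does not depend on $v$.
\end{claim}
\noindent This is the standard property of iterated Shamir sharing. Appendix~\ref{app:secrecy} gives a proof for completeness.

\section{Formal Results}\label{sec:results}
We begin in discrete time, where the mechanism is easiest to see, and then turn to diffusions.

\subsection{Chains of Thought}
Let $q$ be the power of two with $8H\le q<16H$, and let $G:\F^H\to\F$ be arbitrary.
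In the MDP $M_G$, the agent first chooses $v_0\in\F$.
At each step $j=1,\dots,H$, it chooses a prompt $a_j\in\F$, the model returns a uniform output $\omega_j\in\F$, and the working answer becomes
\[
v_j=v_{j-1}\,\omega_j+a_j .
\]
The state is $(\omega_1,\dots,\omega_j,v_j)$.
The outcome reward is $1$ if $v_H=G(\omega)$ and $0$ otherwise.
We allow a strong verifier: a \emph{call} at any $\omega\in\F^H$ returns the correct answer $G(\omega)$.

\begin{claim}[Hardness without Search]\label{claim:cot}
The MDPs $M_G$ have the following properties.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The uniform policy succeeds with probability $1/q$ from every nonterminal state. No policy visits a state-action pair with more than $q^2$ times the probability that the uniform policy does.
\item Given the outputs $\omega$, one call yields a successful sequence of actions.
\item Computing $V^*$ at the state $v_0=0$ requires $2^H$ calls at accuracy $1/3$.
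\item Any learner that plays $T$ episodes and makes at most $2^H-T$ further calls has expected regret at least $3T/4$ for some $G$.
\end{enumerate}
\end{claim}
\noindent The proof is in Appendix~\ref{app:cot}.
By contrast, an agent that can query $V^*$ acts optimally with $q(H+1)$ queries per episode.
Process supervision can therefore give an exponential saving even when successful terminal states are easy to sample.

\subsection{Constant Coefficients}
\begin{claim}[Main Result]\label{claim:main}
Fix $\eta\in(0,1]$, $\gamma>0$ and $\nu\ge1$.
There is $c>0$ such that, for all large $d$, computing $\V(0)$ in~\eqref{eq:main} for $r\in\mathcal R_d^\nu$ requires
\[
d^{\,c\log\log d/\log\log\log d}
\]
evaluations at accuracy $1/d$.
The same holds for $\V(0,0)$ in the parabolic problem $\partial_t\V+\mathcal H\V+r=0$, $\V(1,\cdot)=0$.
\end{claim}
\noindent We give the construction in~\S\ref{sec:construction} and finish the proof in Appendix~\ref{app:main}.

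Every subset of the ball of radius $d^2$ has $\gamma_2$ functional $O(d^{5/2})$.
Hence no algorithm for~\eqref{eq:main} has cost polynomial in $\gamma_2(\supp(r))$ and $1/\epsilon$.
This does not contradict a bound on the number of iterations, such as those stated in~\cite{chitra}.
It shows that polynomially many iterations, forward or backward, cannot each be implemented at polynomial cost.

\subsection{Outcome Rewards Only}
The running reward can be removed if the controller may also pause.
Add the control $\Sigma=0$ to those in~\eqref{eq:cov}.
The HJB equation becomes
\begin{equation}\label{eq:gheat}
\partial_t\V+\max\{0,\mathcal H\V\}=0,\qquad\V(1,\cdot)=g .
\end{equation}
This is Peng's $G$-heat equation~\cite{peng} for a set of four covariance matrices.

\begin{claim}[Terminal Rewards]\label{claim:outcome}
Fix $\eta\in(0,1]$.
There is $c>0$ such that, for all large $d$, computing $\V(0,0)$ in~\eqref{eq:gheat} for $1$-Lipschitz $g:\reals^d\to[0,1]$ requires $d^{\,c\log\log d/\log\log\log d}$ evaluations at accuracy $1/d$.
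\end{claim}
\noindent The proof is in Appendix~\ref{app:outcome}.

\subsection{Time-Dependent Coefficients}
If the covariances vary in time, the final state can record the order in which the controls were used.
A hidden-path argument in the style of~\cite{kmn} then applies, and it gives a much larger bound.

\begin{claim}[Two Time-Dependent Controls]\label{claim:time}
Let $\eta\in(0,1/2]$ and $n=\lfloor\eta\sqrt d/75\rfloor\ge1$.
There is an explicit diagonal matrix $B(t)$, with $\pi n$-Lipschitz entries in $[-1,1]$, such that the following holds for the two controls $\Sigma_\pm(t)=I\pm\eta B(t)$.
Computing $\V(0,0)$ for $1$-Lipschitz $g:\reals^d\to[0,1]$ requires $e^{n/8}/3$ evaluations at accuracy $1/4$.
\end{claim}
\noindent The proof is in Appendix~\ref{app:time}.

\section{The Sum-Check Reward}\label{sec:construction}
We now make the controller of~\eqref{eq:cov} play the prover of~\S\ref{sec:sharing}.
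There are three obstacles.
\begin{enumerate}[itemsep=0pt]
\item The controller has no drift. However, the radii of the three blocks are almost deterministic given the control, and their differences form a steerable two-dimensional register.
\item Each challenge must be unpredictable before its round and still readable at the end. We read the challenges from Brownian coordinates at geometrically shrinking scales.
\item A Brownian coordinate may drift far enough to change an old challenge. We suspend the rules when this is about to happen, so that an honest prover can retreat to a refuge.
\end{enumerate}
Each round will shrink the time scale by a factor polynomial in $\log k$, and the chance of catching a false prover by a constant factor.
It will multiply the number of queries by $k+1$.
Letting $k$ grow makes the bound superpolynomial.

\paragraph{Parameters.}
For an integer $b\ge2$, set
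\begin{align*}
q&=2^b,&k&=q/2,&n&=bq,&R&=256\,b^4,\\
D&=R^n,&\delta&=D^{-2},&\lambda&=D^{-3}/12,&w&=\lambda/20,
\end{align*}
and for $0\le j\le n$ set
\[
t_j=1-R^{-j},\qquad\mu_j=(bR^{-j}/2)^{1/2},\qquad\ell_j=16\,b\,\mu_j .
\]
Given $d$, let $b$ be the largest integer with $D^{4\nu+300}\le d$.
We assume from now on that $d$, and hence $b$, is large.
Then $w\ge D^{-4}$, $m\ge w^{-70}$ and $\mu_j\ge D^{-1/2}$.

There are $q^{k+1}\le2^n\le D$ polynomials.
Number them by distinct integers $\#p\in\{1,\dots,D\}$, and number the field elements by distinct integers $\#v\in\{1,\dots,q\}$.

\paragraph{Clock and Register.}
For a state $s\in\reals^d$, let $\rho_i=|y^i|^2/m$ and
\[
\tau(s)=\frac{\rho_0+\rho_1+\rho_2}{3+\eta},
\qquad
z(s)=\frac1\eta\,(\rho_1-\rho_0,\ \rho_2-\rho_0).
\]
For a control $a$, let $\bar z_t=\int_0^t\mathbf e_{a_u}\,du$, where $\mathbf e_0=(-1,-1)$, $\mathbf e_1=(1,0)$ and $\mathbf e_2=(0,1)$.
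It\^o's formula gives
\[
\rho_i(S_t)=t+\eta\int_0^t\mathbf 1\{a_u=i\}\,du+M_i(t),
\]
where $M_i$ is a martingale.
Since all variances are at most $2$,
\begin{equation}\label{eq:var}
\Expect M_i(t)^2\le\frac8{m^2}\int_0^t\Expect|y^i_u|^2\,du\le\frac{8t^2}m .
\end{equation}
By Doob's inequality and $m\ge w^{-70}$, every control satisfies, with probability at least $1-w^6$,
\begin{equation}\label{eq:track}
|\tau(S_t)-t|\le w^{30}
\quad\text{and}\quad
\|z(S_t)-\bar z_t\|_\infty\le w^{30}
\qquad\text{for all }t\le1 .
\end{equation}
The \emph{site} $(i,i')\in\Z^2$ is the point $(\lambda i,\lambda i')$.
The register is \emph{at} a site if it lies in the box of radius $\lambda/4$ around it.
The site $(0,0)$ is the \emph{refuge}.

\paragraph{Challenges and Alarms.}
Choose disjoint groups $x^1,\dots,x^n$ of $b$ coordinates each, outside the three blocks.
Under every control, $x=(x^1,\dots,x^n)$ is a standard Brownian motion.
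The $j$th challenge is
\[
\omega_j(x)=\bigl(\lfloor x^j_i/\ell_j\rfloor\bmod2\bigr)_{i\le b}\in\F .
\]
The \emph{margin} of $x^j$ is the least distance from one of its coordinates to $\ell_j\Z$.
An \emph{alarm is on} at $(\tau,z,x)$ if, for some $1\le j\le n$, we have $\tau\ge t_j+\delta/4$ and $x^j$ has margin at most $\mu_j$.

\paragraph{Rules.}
Define the evaluation windows $I_j=[t_j+\delta,t_j+2\delta]$ for $0\le j\le n$.
Define the commitment windows $J_j=[t_{j-1}+3\delta,t_{j-1}+4\delta]$ for $1\le j\le n$.
They occur in the order $I_0,J_1,I_1,\dots,J_n,I_n$.
Given a table $G:\F^n\to\F$, we impose the following rules on a point $(\tau,z,x)$, for $1\le j\le n$.
\begin{enumerate}[label=(R\arabic*),itemsep=2pt]
\item \emph{Start.} If $\tau\in I_0$, the register is at the site $(1,\#0)$.
\item \emph{Memory.} If $\min I_{j-1}\le\tau\le\max J_j$, then $z_2$ is within $\lambda/4$ of $\lambda\Z$. If $\min J_j\le\tau\le\max I_j$, then $z_1$ is within $\lambda/4$ of $\lambda\Z$.
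\item \emph{Commit.} If $\tau\in J_j$, the register is at the refuge or at a site $(\#p,\#\tp(p))$.
\item \emph{Evaluate.} If $\tau\in I_j$, the register is at the refuge or at a site $(\#p,\#v)$ with $v=p(\omega_j(x))$. For $j=n$, the second option also requires $v=G(\omega_1(x),\dots,\omega_n(x))$.
\end{enumerate}
Thus $z_1$ stores a polynomial, $z_2$ stores an assertion, and only one of them can change at a time.

\paragraph{The Reward.}
A point is \emph{illegal} if it breaks a rule and no alarm is on.
Fix a smooth probability density supported in $[-1,1]$, and rescale it to $[-w,w]$.
Convolve the indicator of the illegal set with this density in each of the $nb+3$ variables, and call the result $\Psi_0$.
Fix a smooth $\chi:\reals\to[0,1]$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1,\infty)$.
The penalty and the reward are
\begin{equation}\label{eq:reward}
\Psi(s)=\Psi_0\bigl(\tau(s),z(s),x\bigr),
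\qquad
r_G(s)=w^{\nu+1}\,\chi(|s|^2/d^4)\,\bigl(1-\Psi(s)\bigr).
\end{equation}
Everything in $r_G$ is explicit except the comparison of the final answer with $G$.

\paragraph{Proof of Correctness.}
The next claim transfers the properties of~\S\ref{sec:sharing} to the diffusion.

\begin{claim}[Embedding]\label{claim:embed}
For all large $d$, the following hold.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item \emph{Locality.} For each $s$ there is $\omega\in\F^n$, depending only on $s$, such that $\Psi$ near $s$ depends on $G$ only through $G(\omega)$.
\item \emph{Completeness.} Let $G$ be the table of a sharing of $0$. Under some control, with probability at least $1-w^5$, we have $\Psi(S_t)=0$ for all $t\le1$.
\item \emph{Soundness.} Let $G$ be the table of a sharing of $1$. There is an event $\mathcal D$, determined by the path of $x$, such that every control admits a stopping time $t^*\in[\delta,1-\delta]\cup\{\infty\}$ with
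\[
\Prob(\mathcal D,\ t^*<\infty)\ge1/D .
\]
Whenever $\mathcal D$ and~\eqref{eq:track} hold and $t^*<\infty$, we have $\Psi(S_t)=1$ for all $t\in[t^*,t^*+w]$.
\end{enumerate}
\end{claim}
\noindent The proof is in Appendix~\ref{app:embed}.

\section{Conclusion and Future Work}
Optimal process rewards cannot in general be computed from outcome rewards at polynomial cost.
In discrete time, the cost is exponential even with polynomial coverage and free access to the rules of the task.
In continuous time, polynomial tractability fails for an arbitrarily small fully nonlinear perturbation of the Laplacian with three constant controls.
These are worst-case statements.
They show that an efficient method must use structure beyond uniform ellipticity, a fixed amount of smoothness, and the metric complexity of the reward's support.

The constant-coefficient bounds are asymptotic and only slightly superpolynomial, and we do not know the true rate.
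We also leave open two borderline cases: two constant controls, and boundedly many uniformly elliptic constant controls with a purely terminal reward.

\appendix

\section{Proof of Claim~\ref{claim:secrecy}}\label{app:secrecy}
First fix a set $U\subset\F^n$ with $|U|<(k+1)^n$.
We show by induction on $n$ that the law of $G|_U$ does not depend on $v$.
We take the table of depth $0$ to be $v$ itself.
In that case $U$ is empty and there is nothing to prove.

For $n\ge1$, split $U$ according to the first symbol $\omega_1$.
Call $\omega_1$ \emph{heavy} if its part has at least $(k+1)^{n-1}$ elements.
At most $k$ symbols are heavy.
Given $P_\emptyset$, the subtables are independent tables of random sharings of the values $P_\emptyset(\omega_1)$.
By induction, the conditional law of $G|_U$ depends only on the values of $P_\emptyset$ at the heavy symbols.
Since the $k$ lower coefficients of $P_\emptyset$ are uniform, its values at any $k$ points are independent and uniform, whatever $v$ is.
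This completes the induction.

Now fix the random seed of an adaptive algorithm.
A given transcript of queries and answers occurs exactly when $G$ takes the listed values on the listed set of queries.
That set has fewer than $(k+1)^n$ elements, so the probability of the transcript does not depend on $v$.
\qed

\section{Proof of Claim~\ref{claim:cot}}\label{app:cot}
(i) Under the uniform policy, $v_H$ is uniform given $\omega$ and $v_{H-1}$, so the success probability is $1/q$.
Each state-action pair $(\omega_1,\dots,\omega_j,v_j,a_{j+1})$ has probability $q^{-j-2}$ under that policy, and at most $q^{-j}$ under any policy.
For the initial choice of $v_0$, the ratio is at most $q$.

(ii) Take $v_0=a_1=\dots=a_{H-1}=0$ and $a_H=G(\omega)$.

(iii) Let $G$ be the table of a sharing of $v$ with $k=1$ and depth $H$.
Then $M_G$ is the protocol of~\S\ref{sec:sharing}, with $p_j(X)=v_{j-1}X+a_j$.
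If $v_0=v$, the value is $1$.
If $v_0\ne v$, a false assertion becomes true with probability at most $1/q$ in each round, even for an agent who knows $G$.
The value is then at most $H/q\le1/8$.
An estimate of accuracy $1/3$ at $v_0=0$ therefore distinguishes $v=0$ from $v=1$.
By Claim~\ref{claim:secrecy}, this requires $2^H$ calls.

(iv) Let $G$ be the table of a random sharing of a uniform $v$.
The optimal value is $1$.
Each episode can be simulated with one call, so the learner has read fewer than $2^H$ entries whenever it chooses $v_0$.
By Claim~\ref{claim:secrecy}, $v_0=v$ with probability $1/q$.
Each episode thus has expected reward at most $(H+1)/q\le1/4$.
Averaging over $G$ gives the result.
\qed

\section{Proof of Claim~\ref{claim:embed}}\label{app:embed}
We use one fact about a Gaussian variable $X$ of arbitrary mean and variance $\sigma^2\ge L^2/4$:
\begin{equation}\label{eq:wrap}
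\text{the density of }X\bmod L\text{ lies between }\bigl(1\pm3e^{-16\sigma^2/L^2}\bigr)/L .
\end{equation}
Indeed, its $i$th Fourier coefficient, relative to the uniform law, has modulus $e^{-2\pi^2i^2\sigma^2/L^2}$.

\paragraph{Locality.}
Near $s$, the function $\Psi$ depends only on the part of the illegal set in the box of radius $2w$ around $(\tau(s),z(s),x)$.
The table matters only at points with $\tau\in I_n$ and no alarm.
At such a point, every $x^j$ has margin greater than $\mu_j>4w$.
Hence all such points in the box have the same challenges $\omega$, and only $G(\omega)$ is used.

\paragraph{Completeness.}
Let $(P_\omega)$ be a sharing of $0$ with table $G$.
We define an adapted target path $\zeta_t\in\reals^2$ with $\zeta_0=0$.
It is constant except for the following straight moves, each of duration $\delta/4$.
\begin{enumerate}[itemsep=0pt]
\item At time $\delta/2$, start moving to the site $(1,\#0)$.
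\item For $j=1,\dots,n$, write $p=P_{\omega_{<j}}$. At time $t_{j-1}+9\delta/4$, start moving the first coordinate to $\lambda\,\#p$. At time $t_j+\delta/2$, read the challenge $\omega_j$ from $x$, and start moving the second coordinate to $\lambda\,\#v$ with $v=p(\omega_j)$.
\item Let $T$ be the first time $t$ at which, for some $j\ge1$, we have $t\ge t_j+\delta/2$ and $x^j_t$ has margin at most $\mu_j/2$. At time $T$, abandon the schedule, move to the refuge, and stay there.
\end{enumerate}
Each coordinate of $\zeta$ has speed at most $4\lambda D/\delta=1/3$.
The convex hull of $\mathbf e_0,\mathbf e_1,\mathbf e_2$ contains $[-1/3,1/3]^2$.
Divide time into intervals of length $w/8$.
On each interval, share the time among the three controls so that the increment of $\bar z$ equals the increment of $\zeta$ on the preceding interval (zero on the first).
This defines a control with $\|\bar z_t-\zeta_t\|_\infty\le w/2$ for all $t$.

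Consider a coordinate that triggers $T$.
By the strong Markov property and the reflection principle, it moves by at most $\mu_n/4$ during $[T,T+\delta/4]$, except with probability at most $4e^{-\mu_n^2/(8\delta)}\le4e^{-D/8}$.
Outside this exceptional event, we check that the box of radius $2w$ around $(t,\zeta_t,x_t)$ contains no illegal point, for every $t\le1$.
\begin{itemize}[itemsep=2pt]
\item Let $t<T$. Each coordinate of $\zeta$ moves only at times at least $\delta/4$ away from those at which a rule constrains it. If the box meets $\{\tau\in I_j\}$, then each $x^i$ with $i\le j$ has kept margin greater than $\mu_i/2>2w$ since it was read. The first $j$ challenges on the box are then the ones that were read. Since $2w<\lambda/4$, the identities that define a sharing give (R1)--(R4).
\item Let $T\le t\le T+\delta/4$, and let $j$ be the triggering group. On the box, $\tau\ge t_j+\delta/4$ and $x^j$ has margin at most $\mu_j/2+\mu_n/4+2w\le\mu_j$. So an alarm is on.
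\item Let $t>T+\delta/4$. The register is at the refuge, and $I_0$ has passed. So no rule is broken.
\end{itemize}
When~\eqref{eq:track} holds, $(\tau(S_t),z(S_t),x_t)$ lies within $w$ of the center of this box, so $\Psi(S_t)=0$.
The total failure probability is at most $w^6+4e^{-D/8}\le w^5$.

\paragraph{Soundness.}
Let $(P_\omega)$ be a sharing of $1$ with table $G$, and fix a control.
In this part, $\omega_j$ denotes $\omega_j(x_{t_j})$.

\emph{Step 1: stable challenges.}
Let $\mathcal P$ be the event that, for every $j$, no coordinate of $x^j$ moves by more than $2\mu_j$ from its value at $t_j$ during $[t_j,1]$.
By Doob's inequality, one coordinate fails with probability at most $R^{-j}/(4\mu_j^2)=1/(2b)$.
The groups are independent, so $\Prob(\mathcal P)\ge2^{-n}$.
Let $\mathcal D$ be the event that $\mathcal P$ holds and every $x^j_{t_j}$ has margin at least $4\mu_j$.
On $\mathcal D$, the group $x^j$ has margin at least $2\mu_j$ and challenge $\omega_j$ throughout $[t_j,1]$.

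\emph{Step 2: a breach is penalized.}
Let $\alpha_j$ and $\beta_j$ be the midpoints of $I_j$ and $J_j$.
A \emph{breach} occurs at time $t$ in each of the following cases.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $t$ is one of these midpoints, and $\bar z_t$ has $\|\cdot\|_\infty$-distance at least $\lambda/2$ from every site that (R1), (R3) or (R4) allows in that window for the challenges $\omega$.
\item $t\in[\alpha_{j-1},\beta_j]$ and the second coordinate of $\bar z_t$ is in $\lambda(\Z+\frac12)$.
\item $t\in[\beta_j,\alpha_j]$ and the first coordinate of $\bar z_t$ is in $\lambda(\Z+\frac12)$.
\end{enumerate}
Let $t^*$ be the time of the first breach.
It is a stopping time with values in $[\alpha_0,\alpha_n]\cup\{\infty\}$, and $[\alpha_0,\alpha_n]\subset[\delta,1-\delta]$.

Assume $\mathcal D$, \eqref{eq:track} and $t\in[t^*,t^*+w]$.
Take any point $(\tau,z,x)$ in the box of radius $w$ around $(\tau(S_t),z(S_t),x_t)$.
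Then $|\tau-t^*|\le3w$ and $\|z-\bar z_{t^*}\|_\infty\le3w<\lambda/4$.
If $\tau\ge t_j+\delta/4$, then $t\ge t_j$, so $x^j$ has challenge $\omega_j$ and margin at least $2\mu_j-w>\mu_j$.
Thus no alarm is on, and the point breaks the rule that corresponds to the breach.
The whole box is illegal, so $\Psi(S_t)=1$.

\emph{Step 3: without a breach, the protocol is passed.}
Let $p_j$ be the polynomial whose number is nearest to the first coordinate of $\bar z_{\beta_j}/\lambda$, with ties broken by the smaller number.
It is $\mathcal F_{\beta_j}$-measurable.
Suppose that there is no breach.
By continuity, the integer nearest to the second coordinate of $\bar z/\lambda$ is constant on each $[\alpha_{j-1},\beta_j]$.
The same holds for the first coordinate on each $[\beta_j,\alpha_j]$.
So the sites nearest to $\bar z$ at consecutive midpoints share a coordinate, and all of them are allowed.
The first is $(1,\#0)$.
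Every allowed site other than the refuge has two positive coordinates, so by induction none of these sites is the refuge.
Rules (R3) and (R4) now give
\begin{equation}\label{eq:pass}
\tp(p_1)=0,\qquad\tp(p_{j+1})=p_j(\omega_j)\quad(j<n),\qquad p_n(\omega_n)=G(\omega).
\end{equation}

\emph{Step 4: the protocol is failed often enough.}
Let $\mathcal E_j$ be the event that $x^j_{t_j}$ has margin at least $4\mu_j$ and that
\[
p_j=P_{\omega_{<j}}\quad\text{or}\quad p_j(\omega_j)\ne P_{\omega_{<j}}(\omega_j).
\]
Suppose that~\eqref{eq:pass} and all the $\mathcal E_j$ hold.
Since $\tp(P_\emptyset)=1$, we have $p_1\ne P_\emptyset$.
By induction, $p_j\ne P_{\omega_{<j}}$ for every $j$.
Then $\mathcal E_n$ gives $p_n(\omega_n)\ne G(\omega)$, a contradiction.
Hence
\[
\mathcal P\cap\mathcal E_1\cap\dots\cap\mathcal E_n\subset\mathcal D\cap\{t^*<\infty\}.
\]

Let $\mathcal G_j$ be generated by $\mathcal F_{\beta_j}$ and, for every $i$, the increments of $x^i$ after time $\max\{t_i,\beta_j\}$.
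The events $\mathcal P,\mathcal E_1,\dots,\mathcal E_{j-1}$ and the variables $p_j$, $\omega_{<j}$, $x^j_{\beta_j}$ are $\mathcal G_j$-measurable.
The increment $x^j_{t_j}-x^j_{\beta_j}$ is independent of $\mathcal G_j$.
Its coordinates are independent Gaussians of variance
\[
t_j-\beta_j\ge R^{1-j}/2=b\,\ell_j^2 .
\]
Modulo $2\ell_j$, the positions with a given bit and distance at least $4\mu_j$ from $\ell_j\Z$ form an interval of length $\ell_j(1-\frac1{2b})$.
Apply~\eqref{eq:wrap} with $L=2\ell_j$, and note that $3e^{-4b}\le\frac1{2b}$.
Given $\mathcal G_j$, each value of $\omega_j$ then occurs together with the required margin with probability at least
\[
2^{-b}\Bigl(1-\frac1{2b}\Bigr)^{2b}\ge\frac1{4q}.
\]
Distinct polynomials differ at $q-k=q/2$ points or more, so $\Prob(\mathcal E_j\mid\mathcal G_j)\ge1/8$.
Conditioning successively for $j=n,\dots,1$ gives
\[
\Prob(\mathcal D,\ t^*<\infty)\ge8^{-n}\,\Prob(\mathcal P)\ge16^{-n}\ge1/D .
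\]
This completes the proof.
\qed

\section{Proof of Claim~\ref{claim:main}}\label{app:main}
\paragraph{Regularity.}
Every partial derivative of $\Psi_0$ of order $l\le\nu$ is $O(w^{-l})$.
On the support of $\Psi$ we have $\tau\le t_n+2\delta+w\le1-w$, so $\sum_i|y^i|^2\le4m$.
There, the gradients of $\tau,z_1,z_2$ have norm $O(1)$, their second partial derivatives are $O(1)$, and their higher derivatives vanish.
Each coordinate of $s$ enters at most three arguments of $\Psi_0$.
By the chain rule, the partial derivatives of $\Psi$ of order at most $\nu$ are $O(w^{-\nu})$, and $|\nabla\Psi|=O(\sqrt{nb}/w)$.
The cutoff in~\eqref{eq:reward} has gradient norm $O(1)$, and its partial derivatives of order at most $\nu$ are $O(1)$.
The factor $w^{\nu+1}$ therefore gives $r_G\in\mathcal R_d^\nu$ for large $d$.

\paragraph{Separation of the Values.}
Let $G$ be the table of a sharing of $1$.
By soundness and~\eqref{eq:track}, every control has $\Psi(S_t)=1$ on a subinterval of $[0,1]$ of length $w$, with probability at least $1/D-w^6$.
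Hence
\[
w^{-\nu-1}\,\V(0)\le1/\gamma-e^{-\gamma}\,w\,(1/D-w^6).
\]

Let $G$ be the table of a sharing of $0$, and use the control given by completeness.
For $t\le1$ we have $\Expect\Psi(S_t)\le w^5$.
For $t\ge1$, the event $\Psi(S_t)\ne0$ forces $\tau(S_t)\le1-w$, and so $|\tau(S_t)-t|\ge wt$.
By~\eqref{eq:var} and Chebyshev's inequality, this has probability at most $8/(mw^2)\le w^5$.
The cutoff differs from $1$ only if $|S_t|>d^2/2$, which has probability at most $8t/d^3$.
Integrating against $e^{-\gamma t}$ gives
\[
w^{-\nu-1}\,\V(0)\ge1/\gamma-O(w^5).
\]
Since $1/D=240D^2w$, the two bounds on $\V(0)$ differ by at least $w^{\nu+3}\ge D^{-4\nu-12}>2/d$ for large $d$.
For the parabolic problem, the value is $\sup_a\Expect\int_0^1r_G(S_t)\,dt$.
The same bounds hold with $1/\gamma$ and $e^{-\gamma}$ replaced by $1$.

\paragraph{Counting Evaluations.}
An estimate of accuracy $1/d$ thus decides whether $G$ is the table of a sharing of $0$ or of $1$.
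By locality, each evaluation of $r_G$ can be answered from one entry of $G$.
By Claim~\ref{claim:secrecy}, an algorithm with fewer than $(k+1)^n$ evaluations has the same output law for random sharings of $0$ and of $1$.
It cannot be correct with probability $2/3$ on both.

The maximality of $b$ gives $\log d=O(n\log b)$ and $b=\Theta(\log\log d)$.
Therefore
\[
(k+1)^n\ge2^{(b-1)n}\ge d^{\,\Omega(b/\log b)}=d^{\,\Omega(\log\log d/\log\log\log d)},
\]
as claimed.
\qed

\section{Proof of Claim~\ref{claim:outcome}}\label{app:outcome}
We replace the running reward by rare prizes, which the controller collects by pausing until time $1$.
Use the construction of~\S\ref{sec:construction} with $\nu=1$, and let $\xi$ be a coordinate outside $x$ and the three blocks.
Let $N=4/w-1$, which is an integer, and let $u_i=iw/4$.
Define
\[
\phi(\tau)=\sum_{i=1}^N\Bigl(1-\frac{|\tau-u_i|}{w^{22}}\Bigr)_+,
\qquad
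\psi(\xi)=\Bigl(1-\frac{\mathrm{dist}(\xi,w\Z)}{w^4}\Bigr)_+,
\]
\[
g(s)=w^{23}\,\phi(\tau(s))\,\psi(\xi)\,\bigl(1-\Psi(s)\bigr).
\]
The estimates of Appendix~\ref{app:main} show that $g$ is $1$-Lipschitz for large $d$.
By locality, an evaluation of $g$ uses one entry of $G$.

Consider any control that never pauses, and write $\psi_i=\psi(\xi_{u_i})$.
The increment $\xi_{u_i}-\xi_{u_{i-1}}$ is independent of the $\sigma$-field $\mathcal K_i$ generated by $\mathcal F_{u_{i-1}}$ and the whole path of $x$.
The function $\psi$ has mean $w^3$ over a period and is nonzero on a fraction $2w^3$ of it.
So~\eqref{eq:wrap} gives
\begin{equation}\label{eq:prize}
\bigl|\Expect[\psi_i\mid\mathcal K_i]-w^3\bigr|\le w^6,
\qquad
\Prob(\psi_i>0)\le3w^3 .
\end{equation}

\paragraph{Sharings of $0$.}
Follow the control given by completeness, and pause permanently at the first $u_i$ with $1\le i\le N$ and $\psi_i>0$.
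Outside an event of probability $O(w^5)$, we have $\Psi=0$ and $\phi\ge1-w^8$ at that time.
By~\eqref{eq:prize},
\[
w^{-23}\,\V(0,0)\ge N(w^3-w^6)(1-3Nw^3)-O(w^5)\ge Nw^3-O(w^4).
\]

\paragraph{Sharings of $1$.}
Take any control, and continue it with $a=0$ after time $1$.
Remove the pauses by a time change.
By L\'evy's characterization of Brownian motion, the result is a diffusion $S$ controlled by~\eqref{eq:cov} in the time-changed filtration.
The original terminal state is $S_t$ for some $t\le1$.
It therefore suffices to bound $\Expect\sup_{t\le1}g(S_t)$.

Take $\mathcal D$ and $t^*$ from soundness, and let $\mathcal B_i=\mathcal D\cap\{u_{i-2}\le t^*<u_{i-1}\}$.
Then $\mathcal B_i\in\mathcal K_i$ and $\sum_{i=1}^N\Prob(\mathcal B_i)\ge1/D$.
By Gaussian tail bounds, outside an event of probability $O(w^5)$ we have both~\eqref{eq:track} and
\[
|\xi_t-\xi_{u_i}|\le w^{10}\qquad\text{whenever }1\le i\le N\text{ and }|t-u_i|\le2w^{22}.
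\]
Assume this, and let $g(S_t)>0$ with $t\le1$.
Then $|t-u_i|\le2w^{22}$ for some $i$, and $w^{-23}g(S_t)\le\psi_i+w^6$.
The event $\mathcal B_i$ cannot hold, since it would give $t\in[t^*,t^*+w]$ and $\Psi(S_t)=1$.
Using~\eqref{eq:prize} again,
\[
w^{-23}\,\Expect\sup_{t\le1}g(S_t)
\le\sum_{i=1}^N\Expect\bigl[\psi_i(1-\mathbf 1_{\mathcal B_i})\bigr]+O(w^5)
\le Nw^3-w^3/D+O(w^5).
\]

The values in the two cases thus differ by at least $w^{27}\ge D^{-108}>2/d$ for large $d$.
The count of evaluations in Appendix~\ref{app:main} completes the proof.
\qed

\section{Proof of Claim~\ref{claim:time}}\label{app:time}
Here $n=\lfloor\eta\sqrt d/75\rfloor$.
Let $d'$ be the largest power of two that is at most $d$, so that $n\le\eta\sqrt{d'}/53$.
Let $h_1,\dots,h_n\in\{\pm1\}^{d'}$ be distinct rows of a Hadamard matrix, padded with zeros to length $d$.
Set
\[
B(t)=\sin^2(\pi nt)\,\mathrm{diag}(h_j)\qquad\text{for }t\in[(j-1)/n,\ j/n].
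\]
Define $F:\reals^d\to\reals^n$ and, for $\theta\in\{\pm1\}^n$, the reward $g_\theta$ by
\[
F_j(s)=\frac{4n\sqrt e}{\eta d'}\sum_{i=1}^{d'}h_{ji}\bigl(e^{-1/2}-\cos s_i\bigr),
\qquad
g_\theta(s)=\Bigl(\frac2n\sum_{j=1}^n\theta_j\,\mathrm{clip}(F_j(s))-1\Bigr)_+,
\]
where $\mathrm{clip}$ is the projection onto $[-1,1]$.
By orthogonality of the $h_j$, the map $F$ has Lipschitz constant at most $4n\sqrt e/(\eta\sqrt{d'})\le1/8$.
So $g_\theta$ is $1$-Lipschitz, with values in $[0,1]$.

\paragraph{The Value is Large.}
Use the control $\theta_j$ on the $j$th interval.
The coordinates of $S_1$ are then independent centered Gaussians with variances $1+u_i$, where
\[
u=\frac\eta{2n}\sum_j\theta_jh_j,
\qquad\|u\|_\infty\le\frac14,
\qquad|u|=\frac{\eta\sqrt{nd'}}{2n}.
\]
Hence
\[
\Expect\bigl[e^{-1/2}-\cos S_{1,i}\bigr]=e^{-1/2}\bigl(1-e^{-u_i/2}\bigr)=e^{-1/2}(u_i/2+\varrho_i),
\qquad|\varrho_i|\le u_i^2/4\le|u_i|/16 .
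\]
The terms $u_i/2$ contribute exactly $\theta$ to $\Expect F(S_1)$.
By Bessel's inequality,
\[
|\Expect F(S_1)-\theta|\le\frac{4n}{\eta\sqrt{d'}}\,|\varrho|\le\frac{\sqrt n}8 .
\]
Each $F_j(S_1)$ has variance at most $16en^2/(\eta^2d')\le1/64$.
Therefore $\Expect|F(S_1)-\theta|^2\le n/32$.
Since $g_\theta\ge1-2|F-\theta|/\sqrt n$, the value for $g_\theta$ is at least $1-2/\sqrt{32}>0.6$.

\paragraph{The Reward is Hidden.}
For a fixed $s$ and a uniform $\theta$, Hoeffding's inequality shows that $s$ lies in the closed support of $g_\theta$ with probability at most $e^{-n/8}$.
Run an algorithm with $Q$ evaluations on the zero reward and on $g_\theta$, using the same random seed.
The two runs differ with probability at most $Qe^{-n/8}$.
The two values differ by more than $1/2$.
If the algorithm has accuracy $1/4$ with probability $2/3$ on every reward, the runs must differ with probability at least $1/3$.
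Hence $Q\ge e^{n/8}/3$.
\qed

\end{document}
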